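# Energy Minimization in Open Shops: When Do the Optimal Speeds Have a Closed Form?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bampis et al. [SEA 2013] obtain the optimal speeds for the preemptive speed-scaling open shop as the limit of a primal-dual iteration. We determine when these speeds have a closed form, for every integer exponent $\alpha\ge2$ and generic (algebraically independent) works. The tight jobs and processors define a graph, and the optimal energy has algebraic degree exactly $\alpha^k b$, where $k$ is the cycle rank of this graph and $b$ counts certain of its acyclic orientations. The optimum can be written with radicals if and only if $b=1$, that is, if and only if an associated matroid is series-parallel. The main step is to show that every 3-connected piece of this matroid with at least four elements has a full symmetric Galois group. For example, for three jobs that each use all of three processors and $\alpha=3$, the group is $S_{810}$.

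## 1 Introduction

In the *speed-scaling* model, a processor running at speed $s$ draws power $s^\alpha$. For the basic deadline problems of this model, the optimal speeds are piecewise rational functions of the input [1, 24]. An algorithm has to find the critical sets of jobs, and a formula does the rest. The same holds for the market equilibria computed by the primal-dual algorithm of Devanur et al. [11].

Bampis, Chau, Letsios, Lucarelli and Milis [2] carried the approach of Devanur et al. over to the preemptive open shop, $O|pmtn,d|E$. There are $n$ jobs, $m$ processors and a deadline $d$. Job $J_j$ has work $w_{ij}\ge 0$ on processor $M_i$, and an operation is present when $w_{ij}>0$. The optimal speeds solve the convex program

$$\min\sum_{i,j} w_{ij}s_{ij}^{\alpha-1}\quad\text{subject to}\quad \sum_j \frac{w_{ij}}{s_{ij}}\le d\ \ (1\le i\le m),\qquad \sum_i \frac{w_{ij}}{s_{ij}}\le d\ \ (1\le j\le n).$$

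A job or processor is *tight* if its constraint is an equality at the optimum. The algorithm of [2] adjusts one dual variable at a time and converges to the optimum. We ask whether, once the tight jobs and processors are known, a formula can finish the computation. Sometimes it can. For two jobs, two processors, four operations and $d=1$, the optimal energy is

$$\Big((w_{11}^\alpha+w_{22}^\alpha)^{1/\alpha}+(w_{12}^\alpha+w_{21}^\alpha)^{1/\alpha}\Big)^{\alpha}.$$

**Related Work.** The problem reduces to a convex cost flow problem [3], so it can be solved efficiently to any prescribed accuracy. The closest result on exact solutions is due to Bunde [6]. By computing the Galois group of one instance with $\alpha=3$, he showed that total flow time under an energy budget cannot be minimized with radicals. We know of no classification of the solvable instances for either problem.

Nie and Ranestad [16] computed the algebraic degree of polynomial programs with generic coefficients. Their count does not give the degree here, because our constraints are very special. The logarithmic analogue of our equations, which corresponds to $\alpha=1$, is better understood. Varchenko [23] counted its solutions, and Kayser, Kretschmer and Telen [15] studied where they collide. Our degree formula follows from Varchenko's by a standard toric argument. The main new work is the determination of the Galois group.

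Finding a transposition in a monodromy group is a classical strategy [13]. To find one, we use the logarithmic Gauss map of a discriminant, as Kapranov does [14]. We also use the fact that two preimages of a point of a hypersurface share its normal vector, as Connelly does in rigidity theory [7]. An irreducibility theorem of Denham, Schulze and Walther [10] is an essential ingredient.

**Our contribution.** All results are for an integer $\alpha\ge2$. In Section 3 we view the KKT conditions as a polynomial map, compute its degree, and split it into pieces along the 2-separations of a matroid. In Section 4 we prove that the Galois group of a 3-connected piece with at least four elements is the full symmetric group. This holds for arbitrary real linear constraints, including those that do not come from an open shop.

In Section 5 we return to open shops with generic works. We obtain the exact degree of the optimum and characterize the instances that are solvable by radicals. For the others, we find the smallest degree of polynomial equations that an exact algorithm must be able to solve. If all operations are present and $m\le n$, radicals suffice exactly when $m\le2$ or no job is tight. If moreover $m=n\ge3$, no finite sequence of the steps of [2] reaches the optimum. The degree and Galois group of the optimal energy are the same for almost all integer works.

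## 2 Preliminaries

We scale time so that $d=1$. An instance is *generic* if its non-zero works are algebraically independent over $\mathbb Q$. Products, quotients and powers of vectors are taken coordinatewise. A *general* point of an irreducible variety is one outside a suitable proper subvariety.

**The tight graph.** Let $T$ be the set of tight jobs and processors. By the KKT conditions [2], there are numbers $y_v\ge0$, equal to zero for $v\notin T$, such that the operation joining $u$ and $v$ has speed $(y_u+y_v)^{1/\alpha}$. Hence every operation has a tight end. All operations joining a given $v\in T$ to non-tight ends have the same speed. We merge them into one operation by adding their works, and we call its other end $*$.

This gives a simple graph $\Gamma$ with edge set $E$, the *tight graph*. Let $N=|E|$, and let $k$ be the dimension of its cycle space. Let $b$ be the number of acyclic orientations of $\Gamma$ that carry a flow, positive on every arc, with net outflow 1 at each tight processor and net inflow 1 at each tight job.

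Put $\bar E=E\cup\{0\}$ and

$$V=\Big\{p\in\mathbb C^{\bar E}:\ \sum_{e\ni v}p_e=p_0\ \text{ for all } v\in T\Big\}.\tag{1}$$

Orthogonality refers to the bilinear form $\sum_e p_eq_e$. The optimal processing times, together with $p_0=1$, form a vector $p\in V$. The powers $q_e=s_e^\alpha$, together with $q_0=-\sum_v y_v$, form a vector $q\in V^\perp$. They satisfy

$$p_e^\alpha q_e=w_e^\alpha\qquad(e\in E),\tag{2}$$

and the optimal energy is $\mathcal E=\sum_{e\in E}p_eq_e=-q_0$.

**Matroids.** Now let $V\subseteq\mathbb C^{\bar E}$ be any subspace defined over $\mathbb R$, with $\dim V=k+1$. Its coordinates, viewed as linear forms on $V$, represent a matroid. We apply matroid terminology [17] directly to $V$. We write $V|_F$ for the projection to the coordinates in $F$. The deletion $V\backslash e$ is $V|_{\bar E-e}$, and the contraction $V/e$ is the projection of $V\cap\{p_e=0\}$ to the same coordinates. The connectivity function

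$$\lambda(F)=\dim V|_F+\dim V^\perp|_F-|F|$$

equals the rank of the bilinear form $\sum_{e\in F}p_eq_e$ on $V\times V^\perp$.

The space $V$ is *connected* if $\lambda(F)\ge1$ for all proper non-empty $F$. It is *3-connected* if $\lambda(F)\ge\min\{2,|F|,|\bar E\setminus F|\}$ for all $F$. We call $V$ *large* if it is 3-connected and $|\bar E|\ge4$. In that case every $V\backslash e$ and $V/e$ is connected, and no two coordinates are proportional on $V$ or on $V^\perp$. The space (1) is connected, because at the optimum $\sum_{e\in F}p_eq_e>0$ for every non-empty $F\subseteq E$.

We use four known results.

- **(F1)** [5, 8] For $|\bar E|\ge2$, Crapo's beta invariant $b(V)$ is a non-negative integer. It is positive exactly for connected matroids, and equals 1 exactly for series-parallel ones. If $e$ is neither a loop nor a coloop, then $b(V)=b(V\backslash e)+b(V/e)$.
- **(F2)** [23, 25] Let $V$ be connected. The hyperplanes $p_e=0$ cut the real affine space $V\cap\{p_0=1\}$ into regions, of which $b(V)$ are bounded. For positive $a_e$, the function $\sum_{e\in E}a_e\log p_e$ has exactly $b(V)$ complex critical points on $V\cap\{p_0=1\}$.
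- **(F3)** [10] For $x\in\mathbb C^{\bar E}$, let $U_x=\{v\in V: xv\in V^\perp\}$ be the kernel of the form $\sum_e x_ev_ev'_e$ on $V$. If $V$ is connected and $\dim V\ge2$, then $\Delta(V)=\{x:\dim U_x\ge2\}$ has codimension 3. If $V$ is also 3-connected, then $\Delta(V)$ is irreducible.
- **(F4)** [18, 22] A 3-connected matroid with at least four elements that is not a wheel or a whirl has at least two elements whose deletion or contraction is 3-connected.

For the space (1), the regions in (F2) correspond to the orientations of $\Gamma$ that carry a positive flow. A region is bounded exactly when its orientation is acyclic. Thus $b(V)=b$.

## 3 The KKT Conditions as a Polynomial Map

Let $V$ be connected. Let $S=S(V)$ be the set of pairs $(p,q)\in V\times V^\perp$ with $p\ne0$, where $(p,q)$ is identified with $(\tau p,\tau^{-\alpha}q)$ for $\tau\neq0$. It is a smooth irreducible variety of dimension $N$. Unless stated otherwise, we work in its chart $p_0=1$. Equations (2) describe a fibre of the map

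$$\pi=\pi_V:S\to\mathbb C^E,\qquad (p,q)\mapsto a=(p_e^\alpha q_e)_{e\in E}.$$

We call the points of a general fibre *solutions*.

**Proposition 1.** *The number of solutions is $D(V)=\alpha^k b(V)$.*

*Proof.* In the torus $(\mathbb C^*)^E$, let $X$ consist of the points $p|_E$ with $p\in V$ and $p_0=1$. Let $Y$ consist of the points $1/q|_E$ with $q\in V^\perp$. Their dimensions are $k$ and $N-k$. We have to count $X\cap\varphi^{-1}(aY)$, where $\varphi(p)=p^\alpha$.

Choose a smooth projective toric compactification in which $\overline X$ and $\overline Y$ meet all torus orbits properly [9, 21]. The map $\varphi$ extends to a finite flat map that preserves each orbit. By Kleiman's transversality theorem, applied in each orbit, $\overline X$ meets a general translate of $\varphi^{-1}(\overline Y)$ transversally and only inside the torus. The count is therefore $[\overline X]\cdot\varphi^*[\overline Y]$.

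The toric divisors generate the Chow ring [12], and $\varphi^*$ multiplies each of them by $\alpha$. Hence $\varphi^*[\overline Y]=\alpha^k[\overline Y]$. Finally, $[\overline X]\cdot[\overline Y]$ is the count for $\alpha=1$, which is $b(V)$ by (F2). □

Let $K(V)$ be the function field of $S$, and let $G(V)$ be the Galois group of its normal closure over $\mathbb C(a)$. This is also the group of permutations of the solutions obtained by moving $a$ along loops [13]. It is transitive, since $S$ is irreducible.

Suppose that $F\subsetneq E$ has $|F|\ge2$ and $\lambda(F)=1$. Then

$$\sum_{e\in F}p_eq_e=\ell(p)\,\mu(q)\tag{3}$$

for non-zero linear forms $\ell$ on $V$ and $\mu$ on $V^\perp$. Let $V'$ consist of the vectors $(\ell(p),p|_F)$, with the first coordinate as its element $0$. Let $V''$ consist of the vectors $(p|_{\bar E\setminus F},\ell(p))$, with the last coordinate as a new element $f$.

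This is the usual decomposition of $V$ as a 2-sum. Both parts are connected and have fewer elements than $V$. Repeating the decomposition, we end with 3-connected spaces, the *pieces* of $V$.

**Proposition 2.** *The extension $K(V)/\mathbb C(a)$ is a tower with one step for each piece $W$. This step has degree $D(W)$, and its normal closure has group $G(W)$. If $W$ is not large, the step is trivial or adjoins one $\alpha$-th root. If $V$ is defined over $\mathbb Q$, so is the tower.*

*Proof.* The space $V$ is obtained by gluing $V'$ and $V''$ along their new coordinates. Their orthogonal complements consist of the vectors $(-\mu(q),q|_F)$ and $(q|_{\bar E\setminus F},\mu(q))$, and these glue to $V^\perp$.

Hence a solution for $V$ consists of a solution $(p',q')$ for $V'$ with parameters $a|_F$, followed by a solution for $V''$ with parameters $a|_{E\setminus F}$ and $a_f=\ell^\alpha\mu$. In the chart $p'_0=1$ we have $a_f=-q'_0$, which is a linear coordinate. Thus $K(V')$ is purely transcendental over $\mathbb C(a_f)$, and the second step keeps the degree and the group of $V''$. The tower follows by induction.

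A piece that is not large either has dimension 1, and then $D=1$, or is a three-element circuit $\{0,g,h\}$. In the second case $q_g/q_h$ is constant, so $(p_g/p_h)^\alpha$ is a constant multiple of $a_g/a_h$. □

The parameter $k$ is additive over the pieces, so $b(V)$ is the product of their invariants. By (F1), a large piece has invariant at least 2. Therefore $b(V)=1$ exactly when no piece is large.

## 4 The Galois Group

We first describe where solutions collide. Let $V$ be connected. At a point $(p,q)$ of the chart, consider the square linear system

$$\dot p\in V,\quad \dot p_0=0,\quad \dot q\in V^\perp,\qquad q_e\dot p_e+p_e\dot q_e=0\quad(e\in E),\tag{4}$$

and let $J$ be its determinant. The Jacobian of $\pi$ is a non-zero constant times $J\prod_{e\in E}p_e^{\alpha-1}$. Summing the equations in (4) gives $\dot q_0=0$. Hence, if $p$ has no zero coordinate, the kernel of (4) has dimension $\dim U_{q/p}-1$.

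Let $R^\circ$ be the set of points at which $p_eq_e\neq0$ for all $e\in E$ and the kernel of (4) is a line. It is open in $\{J=0\}$. Let $R=R(V)$ be its closure, and let $B$ be the closure of $\pi(R)$.

On $R^\circ$, the non-zero vector $\nu=(q\dot p)|_E=-(p\dot q)|_E$ is defined up to a scalar. It lies in $H=\{\nu\in\mathbb C^E:\sum_e\nu_e=0\}$ and satisfies

$$\nu/p\ \perp\ V|_E,\qquad \nu/q\ \perp\ V^\perp|_E.\tag{5}$$

Thus $\nu$ annihilates the image of the differential of $\log\pi$. If $B$ is a hypersurface, then $\nu$ is its normal vector in logarithmic coordinates. We call $V$ *full* if these vectors $\nu$ are Zariski dense in $H$.

The next proposition will show that a general point of $B$ has only one collision above it. Fix an element $1\in E$. Given a subspace $U\subseteq\mathbb C^E$, call $u\in U$ *critical* for $\nu\in H$ if it has no zero coordinate, $u_1=1$, and $\nu/u\perp U$.

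**Proposition 3.** *Let $U,U'\subseteq\mathbb C^E$ be defined over $\mathbb R$. Let $u,\tilde u\in U$ and $v,\tilde v\in U'$ be critical points that depend holomorphically on $\nu$ in a connected open subset of $H$. If $u^\alpha v=\tilde u^\alpha\tilde v$ identically, then $u=\tilde u$.*

*Proof.* The pairs $(\nu,u)$ with $u$ critical are parametrized by $u$ and $\nu/u\in U^\perp$. So they form an irreducible variety of dimension $\dim H$, and over a Zariski open subset of $H$ they form a finite unramified cover. The same holds for $U'$. By analytic continuation, we may therefore work near a point with $\nu_e>0$ for all $e\ne1$. From now on, we omit coordinate 1.

For every $h\in U$ with $h_1=0$ we have

$$\sum_{e\neq1}\nu_eh_e/u_e=0.\tag{6}$$

Taking $h=\operatorname{Im}u$ and then imaginary parts gives $\sum_e\nu_eh_e^2/|u_e|^2=0$. Thus $u$ is real, and so are $\tilde u,v,\tilde v$.

Let $\Pi_u$ be the orthogonal projection of $\mathbb R^{E-1}$ onto the space of vectors $\sqrt\nu\,h/u$, where $h\in U$ is real and $h_1=0$. Define $\Pi_{\tilde u},\Pi_v,\Pi_{\tilde v}$ in the same way. Differentiating (6) in a direction $\dot\nu=\sqrt\nu\,\xi$ gives

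$$\langle\xi,\sqrt\nu\,h/u\rangle=\langle\sqrt\nu\,\dot u/u,\sqrt\nu\,h/u\rangle,$$

that is, $\sqrt\nu\,\dot u/u=\Pi_u\xi$. The logarithmic derivative of the assumed identity is therefore

$$\alpha\Pi_u+\Pi_v=\alpha\Pi_{\tilde u}+\Pi_{\tilde v}.\tag{7}$$

Now take $\xi=\sqrt\nu\,(u-\tilde u)/u$, so that $\Pi_u\xi=\xi$. For every $h$ as above,

$$\langle\xi,\sqrt\nu\,h/\tilde u\rangle=\sum_e\nu_eh_e/\tilde u_e-\sum_e\nu_eh_e/u_e=0,$$

so $\Pi_{\tilde u}\xi=0$. By (7), $\alpha\|\xi\|^2\le\langle\xi,\Pi_{\tilde v}\xi\rangle\le\|\xi\|^2$. Since $\alpha>1$, we get $\xi=0$. This holds at all nearby real $\nu$, and hence identically. □

Let $V$ be large and $e\in E$. The hypersurfaces $\{q_e=0\}$ and $\{p_e=0\}$ of $S$ are copies of $S(V\backslash e)$ and $S(V/e)$. On them, the map $a'=(a_f)_{f\ne e}$ restricts to $\pi_{V\backslash e}$ and $\pi_{V/e}$. Their intersection $Y_e$ is irreducible of dimension $N-2$. At a general point of $Y_e$, all coordinates other than $p_e$ and $q_e$ are non-zero.

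**Proposition 4.** *Let $V$ be large and $e\in E$.*

*(i) Both $\pi_{V\backslash e}$ and $\pi_{V/e}$ are local isomorphisms at a general point of $Y_e$.*

*(ii) $R$ and $B$ are irreducible hypersurfaces, $\pi$ has ramification index 2 along $R$, and $\nu_e$ does not vanish identically on $R^\circ$.*

*Proof.* (i) Let $P=V/e$ and $Q=(V\backslash e)^\perp$. These are subspaces of $\mathbb C^{\bar E-e}$ whose dimensions add up to $N-1$. For general $p\in P$ and $q\in Q$, put $L=P/p+Q/q$ and $Z=(P/p)\cap(Q/q)$. Since $Z$ contains the constant vectors, $\dim L\le N-2$.

Split $L$ into a direct sum along a finest possible partition $F_1,\dots,F_h$ of the coordinates. We claim that

$$\dim L=\sum_i\big(\dim P|_{F_i}+\dim Q|_{F_i}-1\big).\tag{8}$$

This is a form of Bernstein's theorem on products of linear spaces [4], and we include a proof. In logarithmic coordinates, $L$ is the tangent space at $pq$ to the variety of all such products. So $L$ does not change when $(p,q)$ moves in a fibre of the product map. For $z\in Z$, move in this fibre with velocity $(pz,-qz)$. For $\eta\in L^\perp$, differentiating $\eta/p\perp P$ and $\eta/q\perp Q$ shows that $z\eta\in L^\perp$. Thus $L$ splits along the level sets of $z$. If $h=1$, then $Z$ consists of the constants and (8) holds. In general, we apply this case to each pair $P|_{F_i},Q|_{F_i}$.

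The $i$-th term of (8) equals $|F_i|+\lambda(F_i+e)-2$. Suppose that $h\ge2$. By 3-connectivity this term is at least $|F_i|$, except that it is $|F_i|-1$ when $|F_i|=N-1$. As $N\ge3$, the exception occurs at most once. Then $\dim L\ge N-1$, a contradiction. Hence $h=1$ and $\dim L=N-2$.

The image of the differential of $\log(q/p)$ is also $L$. So the vectors $q/p$ fill a variety of dimension $N-2$. By (F3), the sets $\Delta(V\backslash e)$ and $\Delta(V/e)$ are empty or have dimension $N-3$. A general $q/p$ avoids both, which proves (i).

(ii) The map $(p,q)\mapsto(q/p,[p])$ identifies $R^\circ$ with an open subset of a $\mathbb P^1$-bundle over an open subset of $\Delta(V)$. By (F3), $R$ is empty or irreducible.

Let $y$ be a general point of $Y_e$. By (i), the fibres of $a'$ near $y$ are smooth curves, and both $p_e$ and $q_e$ are local coordinates on them. On the curve through $y$, the function $a_e=p_e^\alpha q_e$ vanishes to order $\alpha+1$. On a general nearby curve, it has one zero of order $\alpha$ and one simple zero. Its derivative has $\alpha$ zeros, of which $\alpha-1$ lie at $p_e=0$. So there is exactly one further critical point. It is simple and has $a_e\ne0$.

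These critical points lie in $R^\circ$, and their images form the graph of a function of $a'$ over an open set. All assertions of (ii) follow. □

**Proposition 5.** *If $V$ is large and full, then a small loop around a general point of $B$ acts on the solutions as a transposition.*

*Proof.* Consider the extensions to $K(V)$ of the order of vanishing along $B$. An extension with ramification index $i$ and residue degree $j$ contributes $j$ cycles of length $i$. We show that exactly one extension is ramified, and that it has $i=2$ and $j=1$.

Fix an extension, and let $\omega\in\mathbb Z^E$ be the vector of orders of the $p_e$. Since $B$ is not a coordinate hyperplane, the orders of the $q_e$ form the vector $-\alpha\omega$. The leading coefficients of $p|_E$ and $q|_E$ lie in the linear spaces

$$\bar P=\lim_{\tau\to0}\tau^{-\omega}\,V|_E,\qquad \bar Q=\lim_{\tau\to0}\tau^{\alpha\omega}\,V^\perp|_E .$$

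Both spaces are invariant under multiplication by $\tau^{\omega}=(\tau^{\omega_e})_{e\in E}$, and their dimensions add up to $N+1$.

Suppose that $\omega$ is not constant. The map $(\bar p,\bar q)\mapsto\bar p^\alpha\bar q$ on $\bar P\times \bar Q$ is invariant under the two-parameter group

$$(\bar p,\bar q)\mapsto(\sigma\tau^\omega\bar p,\ \sigma^{-\alpha}\tau^{-\alpha\omega}\bar q).$$

The closure of its image is thus irreducible of dimension at most $N-1$. It contains $B$, so it equals $B$. Then $B$ is invariant under $\tau^\omega$, and $\sum_e\omega_e\nu_e=0$ on $R^\circ$. This contradicts fullness.

Hence $\omega$ is constant. After rescaling $(p,q)$, we see that the extension is the order of vanishing along a hypersurface $R'\subset S$ that dominates $B$. No $p_e$ or $q_e$ with $e\in E$ vanishes identically on $R'$.

Suppose that $R'=\{p_0=0\}$. At a general point of $R'$ we have $q_0\neq0$. If $\pi$ were ramified there, we would have $\dot p\in V$, $\dot q\in V^\perp$ and a non-constant $z\in\mathbb C^E$ with $\dot p=pz$ and $\dot q=qz$ on $E$. Orthogonality gives $\dot p_0q_0=p_0\dot q_0=0$, so $\dot p_0=0$. Then, for the connected space $V/0$, we would have $\dim U_{q/p}\ge2$ at a general point. This is impossible, since by Proposition 1 its map $\pi$ is dominant for any choice of distinguished element.

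So a ramified $R'$ meets the chart $p_0=1$. Since it dominates $B$, the differential of $\pi$ has corank 1 at its general point. Hence $R'=R$, and the index is 2 by Proposition 4.

Finally, suppose that $R\to B$ has two distinct local sections $(p,q)$ and $(\tilde p,\tilde q)$ near a general point. They have the same vector $\nu$, namely the normal of $B$. By fullness, we can locally choose the point of $B$ as a holomorphic function of $\nu\in H$. Restrict the four vectors to $E$ and divide each by its coordinate 1. By (5), Proposition 3 applies with $U=V|_E$ and $U'=V^\perp|_E$. Thus $p$ and $\tilde p$ are proportional, and the two sections coincide. So $R\to B$ has degree 1. □

**Theorem 1.** *Let $\alpha\ge2$ be an integer, and let $V$ be a 3-connected space, defined over $\mathbb R$, with at least four elements. Then $G(V)$ is the symmetric group on the $\alpha^kb(V)$ solutions.*

*Proof.* We prove by induction on $N$ that $V$ is full and $G(V)$ is symmetric. The base cases are the uniform matroid $U_{2,4}$ and the graphic matroid $M(K_4)$.

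*Step 1: choosing a minor.* Suppose that $V$ is not a base case. If it is not a wheel or a whirl, then (F4) gives $e\ne0$ such that $W=V\backslash e$ or $W=V/e$ is large.

Otherwise $V$ is a wheel of rank at least 4 or a whirl of rank at least 3. Choose a triangle that avoids $0$ and consists of a rim element $e$ and spokes $f,g$. Put $W=V/e$. On $W$ we have $p_g=cp_f$ for a constant $c\ne0$, and $W\backslash g$ is a smaller wheel or whirl that is still large. Moreover,

$$a_f+c^{1-\alpha}a_g=p_f^\alpha(q_f+cq_g).$$

So, where $p_f\neq0$, a change of coordinates turns $\pi_W$ into the product of $\pi_{W\backslash g}$ and the identity on $a_g$. The coordinate $\nu_f$ for $W\backslash g$ splits into $\nu_f+\nu_g$, where $\nu_g=c\dot p_fq_g$ varies freely.

In both cases, induction and Proposition 4 show that $W$ is full, $G(W)$ is symmetric, and $R(W)$ is an irreducible hypersurface at whose general point $\pi_W$ has local degree 2.

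Fix such a point $y$, viewed in $S(V)$. By Proposition 4(i), $R(W)\ne Y_e$. So exactly one of $p_e,q_e$ vanishes at $y$, and there the system (4) for $V$ reduces to the one for $W$. In particular, its kernel is a line. Since $J$ does not vanish identically on $S(W)$, it follows that $y\in R(V)$.

*Step 2: $V$ is full.* Outside the base cases, the vector $\nu=q\dot p$ is defined on $R(V)$ near $y$. On $R(W)$ it is the corresponding vector for $W$, extended by $\nu_e=0$. So the closure of the set of all vectors $\nu$ contains the hyperplane $\{\nu_e=0\}$ of $H$. By Proposition 4(ii), this closure is irreducible and is not contained in that hyperplane. Hence it is $H$.

In the base cases, let $\nu\in H$ be general. The spaces $V|_E$ and $V^\perp|_E$ are connected. By (F1) and (F2), there are $p\in V$ and $q\in V^\perp$ that satisfy (5). The pairs $(\nu,[p])$ form an irreducible variety of dimension $\dim H$ that dominates $\mathbb P(V)$, so $p_0\ne0$ for general $\nu$. Then $\dot p=\nu/q$ and $\dot q=-\nu/p$, extended by zero, solve (4).

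It remains to check that $\dim U_{q/p}\le2$. For $U_{2,4}$ we have $\dim V=2$. For $M(K_4)$ we have $\dim V=3$, and the squares of the six coordinates are linearly independent, so $U_x\ne V$ for $x\neq0$. Thus $(p,q)\in R^\circ$, and $V$ is full.

*Step 3: letting $a_e$ tend to zero.* Call two solutions *equivalent* if they are equal or their transposition belongs to $G(V)$. This is an equivalence relation, and it is preserved when $a$ moves along a path. It suffices to show that there is only one class.

Take any $e\in E$, a general $a'$, and a small $a_e\ne0$. Near each solution for $V\backslash e$ there is one solution for $V$, which we call a *single*. Near each solution for $V/e$, the function $a_e$ is a unit times $p_e^\alpha$, so there is a *cluster* of $\alpha$ solutions for $V$. These are all the solutions, because Proposition 1 and (F1) give

$$D(V)=D(V\backslash e)+\alpha D(V/e).$$

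A loop around $a_e=0$ fixes the singles and rotates each cluster. Loops in $a'$ permute the singles as $G(V\backslash e)$ does, and the clusters as $G(V/e)$ does.

Consider the curves in the proof of Proposition 4(ii). On such a curve, $a_e$ defines a connected cover of a disc of degree $\alpha+1$, whose fibre consists of one single and one cluster. Its monodromy is generated by the rotation of the cluster and by a loop around $B$. By Proposition 5, the second generator is a transposition of $G(V)$. By connectedness, it exchanges the single with a member of the cluster. Rotating the cluster shows that all $\alpha+1$ solutions are equivalent.

Since $G(V\backslash e)$ and $G(V/e)$ are transitive, we obtain:

$$\text{each cluster lies in one class, and each class contains a single and a cluster.}\tag{9}$$

In particular, loops around $a_e=0$ map each class to itself. So do loops around $B$.

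*Step 4: there is one class.* Outside the base cases, take $e$, $W$ and $y$ from Step 1. The point $y$ is isolated in its fibre. So a small connected neighbourhood of $y$ is a finite branched cover of a ball, ramified only along $R$ and possibly $\{p_e=0\}$. Loops around $B$ and $a_e=0$ therefore act transitively on the solutions in this neighbourhood, and these solutions lie in one class.

They form two singles if $W=V\backslash e$, and two clusters if $W=V/e$. As $G(W)$ is symmetric, all singles, or all clusters, are equivalent. By (9), there is one class.

For $U_{2,4}$ we have $D(V/e)=1$, so (9) suffices.

For $M(K_4)$, let $0$ and $e$ be the edges $12$ and $34$, and let $f,g,h,i$ be the edges $13,14,23,24$. In $V/e$ the pairs $f,g$ and $h,i$ are parallel. Its $\alpha$ solutions are given by

$$(p_f/p_h)^\alpha=c_1\,\frac{a_f+c_2a_g}{a_h+c_3a_i},$$

with non-zero constants $c_j$. The space $V\backslash e$ consists of the triangles $\{0,f,h\}$ and $\{0,g,i\}$. Its solutions are given by $(p_f/p_h)^\alpha=c_4a_f/a_h$ and $(p_g/p_i)^\alpha=c_5a_g/a_i$. A small loop around $a_f+c_2a_g=0$ therefore fixes every single and permutes the clusters transitively. By (9), there is one class. □

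## 5 Results for Open Shops

### 5.1 Arbitrary Instances

Let $V$ again be the space (1). The group in Theorem 1 is solvable only if $\alpha^kb(V)\le4$, which requires $\dim V=2$. Open shops have no large piece of this dimension.

**Proposition 6.** *Every large piece of the space (1) has dimension at least 3.*

*Proof.* Viewed as a linear form on $V$, each coordinate of a piece is either a coordinate of $V$ or the form $\ell$ in (3) for some $F\subseteq E$ with $\lambda(F)=1$. Indeed, if a later separation contains a new element $f$, replacing $f$ by the set that it represents leaves the sum in (3) unchanged.

The rows of the system (1) span $V^\perp$. Substitute into (3) a row on which $\mu$ does not vanish. This shows that $\ell$ is proportional to a partial load $\sum_{e\in F,\,e\ni v}p_e$ of a tight vertex $v$.

The polytope $\{p\in V: p\ge0,\ p_0=1\}$ contains a strictly positive point, so its vertices span $V$. By total unimodularity, they are 0/1 vectors. Hence, after scaling, each coordinate of a piece takes only the values 0 and 1 on these vertices.

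If the piece has dimension 2, its coordinates are determined by their values on two suitable vertices. There are only three non-zero pairs of values. But a large piece has at least four pairwise non-proportional coordinates. □

**Theorem 2.** *Let $\alpha\ge2$ be an integer, and consider a generic instance of $O|pmtn,d|E$ with $d=1$.*

*(i) The optimal energy has degree $\alpha^kb$ over $\mathbb Q(w)$, and it generates the same field as the optimal speeds.*

*(ii) The optimal energy, or equivalently the vector of optimal speeds, is expressible by radicals over $\mathbb Q(w)$ if and only if $b=1$, that is, if and only if $V$ is series-parallel.*

*(iii) If $b>1$, let $D^*$ be the maximum of $D(W)$ over the large pieces $W$. The optimum can be obtained from the works by arithmetic operations and roots of polynomials of degree at most $D^*$. It cannot be obtained by arithmetic operations, radicals and roots of polynomials of smaller degree.*

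*(iv) If $V$ is large, then the optimal energy and each optimal speed have degree $\alpha^kb$ and the full symmetric Galois group.*

*Proof.* The original works generate a purely transcendental extension of the field of the merged works, so we may use the merged ones. The numbers $a_e=w_e^\alpha$ are algebraically independent. Hence the optimum $(p,q)$ generates a copy of the function field of $S$ over $\mathbb Q$, and we may treat the works as indeterminates.

(i) The extension $\mathbb C(w)/\mathbb C(a)$ is abelian, and its intermediate fields are generated by monomials in $w$. If $\prod_e w_e^{j_e}\in K(V)$, then $\prod_e q_e^{j_e}$ is an $\alpha$-th power in $K(V)$. Since $\Gamma$ is simple, the $q_e$ with $e\in E$ are pairwise non-proportional linear forms. So $\alpha$ divides every $j_e$.

Thus $K(V)\cap\mathbb C(w)=\mathbb C(a)$, and adjoining $w$ preserves the degree in Proposition 1. As $s=w/p$ and $q=s^\alpha$ on $E$, the speeds generate an extension of $\mathbb Q(w)$ of degree $\alpha^kb$.

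Along any solution we have $\mathcal E=\sum_ea_ep_e^{1-\alpha}$, and $q\perp V$ gives $\partial\mathcal E/\partial a_e=p_e^{1-\alpha}$. Suppose that two solutions $p,\tilde p$ have the same energy as functions of $a$. Then $\tilde p=\zeta p$ for a constant vector $\zeta$ of roots of unity with $\zeta_0=1$. Hence $\zeta V=V$, and connectivity forces all coordinates of $\zeta$ to be equal. So distinct solutions have distinct energies, and $\mathcal E$ generates the field.

(ii) and (iii) The tower in Proposition 2 gives radicals when $b=1$. It also gives the first assertion of (iii), since $D^*\ge\alpha$.

If $b>1$, then $D^*\ge2\alpha^2\ge8$ by Proposition 6. By Proposition 2 and Theorem 1, the simple group $A_{D^*}$ is a quotient of a subgroup of $G(V)$. This remains true after the abelian extension to $\mathbb C(w)$. It is then true for the Galois group over $\mathbb Q(w)$, which contains the group over $\mathbb C(w)$.

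Now consider a tower of radicals and extensions of degree less than $D^*$. In the Galois group of its normal closure, every non-abelian simple quotient of a subgroup has order at most $(D^*-1)!$. This is less than $|A_{D^*}|$, so the optimum lies in no such tower.

(iv) The group over $\mathbb C(w)$ is a normal subgroup of $G(V)$. It contains a transposition, because $w\mapsto w^\alpha$ is unramified over a general point of $B$. So it is the full symmetric group, and the same holds over $\mathbb Q(w)$.

The extension therefore has no proper intermediate fields, and it remains to check that $p_e\notin\mathbb C(w)$. Otherwise $p_e\in\mathbb C(a)$, and $p_e$ would have the same value on all solutions. But as $a_e\to0$, it tends to zero on the clusters and not on the singles. □

Given the tight set, the condition in (ii) can be tested in polynomial time, by repeatedly deleting parallel elements and contracting series elements. The theorem also describes typical integer instances.

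**Corollary 1.** *Fix an integer $\alpha\ge2$ and the set of operations. Draw the works independently and uniformly from $\{1,\dots,w_{\max}\}$. With probability tending to 1 as $w_{\max}\to\infty$, the optimal energy has the same degree and Galois group over $\mathbb Q$ as a generic instance with the same tight set has over $\mathbb Q(w)$.*

*Proof.* There are finitely many possible tight sets, and each occurs on a semialgebraic set of works defined over $\mathbb Q$. A semialgebraic set defined over $\mathbb Q$ that has no generic point lies in a hypersurface. So, outside a hypersurface, the tight set is that of a generic instance, and the energy is a root of the specialization of the generic minimal polynomial. By the quantitative form of Hilbert's irreducibility theorem [19, Chapter 3], specialization preserves the degree and the Galois group for all but a vanishing fraction of the integer points. □

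### 5.2 Instances with All Operations Present

Assume that every $w_{ij}$ is positive and, by symmetry, that $m\le n$. Every operation has a tight end, so all processors or all jobs are tight.

If $n>m$, then some job is not tight. So all processors are tight, and the number $t$ of tight jobs is at most $m-1$. If $n=m$, then all jobs and processors are tight. One equation of (1) is then redundant, so we regard one job as $*$ and put $t=m-1$.

In both cases $\Gamma=K_{m,t+1}$ and $k=(m-1)t$. We call the $t+1$ vertices on the job side *columns*. We give weight $m-t$ to $*$ and weight 1 to the other columns.

Let $b_{m,t}$ be the number of pairs of ordered partitions $(A_1,\dots,A_h)$ of the processors and $(C_1,\dots,C_h)$ of the columns into non-empty sets, over all $h\ge1$, such that

$$|A_1\cup\dots\cup A_l|>\operatorname{weight}(C_1\cup\dots\cup C_l)\qquad(1\le l<h).\tag{10}$$

For example, $b_{m,1}=2^m-m-1$.

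**Theorem 3.** *Let $\alpha\ge2$ be an integer, and consider a generic instance with all operations present and $m\le n$. If $m\le2$ or $t=0$, the optimum is expressible by radicals. Otherwise, the optimal energy and each optimal speed have degree $\alpha^{(m-1)t}\,b_{m,t}$ and the full symmetric Galois group, so none of them is expressible by radicals.*

*Proof.* An acyclic orientation of a complete bipartite graph arranges the vertices uniquely in layers, taken alternately from the two sides, with all arcs pointing forward. A flow that is positive on every arc exists if and only if every proper non-empty vertex set without entering arcs has positive supply (this follows from Gale's feasibility theorem, see [20, Chapter 11]).

Such a set consists of some initial layers and a part of the next one. So the condition says that the first layer consists of processors, the last consists of columns, and (10) holds. Hence $b=b_{m,t}$. This equals 1 if $m\le2$ or $t=0$, and Theorem 2(ii) applies.

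Let $m\ge3$ and $t\ge1$. By Theorem 2(iv), it suffices to show that $V$ is 3-connected. Its dual matroid is the graphic matroid of $\Gamma$, extended by the vector of supplies. This vector is non-zero, lies in the span of the edges, and is parallel to no edge. Hence a 2-separation of the dual must come from a 2-separation of the graphic matroid in which one side spans the supply vector.

For $t\ge2$, the graph $K_{m,t+1}$ is 3-connected, so there is no such separation. For $t=1$, each side of a 2-separation is a union of two-edge paths between the columns. Each side therefore misses a processor, and cannot span the supply vector. □

| $m$ | $t$ | $k$ | $b_{m,t}$ | Degree for $\alpha=2$ | Degree for $\alpha=3$ |
|---|---|---|---|---|---|
| 3 | 1 | 2 | 4 | 16 | 36 |
| 3 | 2 | 4 | 10 | 160 | 810 |
| 4 | 1 | 3 | 11 | 88 | 297 |
| 4 | 2 | 6 | 53 | 3392 | 38637 |
| 4 | 3 | 9 | 209 | 107008 | 4113747 |

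**Table 1.** The degrees given by Theorem 3. The rows with $t=m-1$ include the square instances.

A step of the algorithm of [2] sets one dual variable to zero, or to the value that makes its job or processor tight.

**Corollary 2.** *Let $\alpha\ge2$ be an integer, and consider a generic instance with all operations present and $m=n\ge3$. No finite sequence of such steps, arithmetic operations and radicals produces the optimal speeds.*

*Proof.* A non-trivial step solves an equation $\sum_{j=1}^n u_j=1$ for $y$, where $u_j^\alpha=w_j^\alpha/(y+y_j)$ and the $y_j$ are known. Take the product of $1-\sum_j\zeta_ju_j$ over all choices of $\alpha$-th roots of unity $\zeta_j$. It is a polynomial in the $u_j^\alpha$ of degree $\alpha^{n-1}$, with constant term 1. Clearing denominators gives a monic equation for $y$ of degree $n\alpha^{n-1}$. This is less than $\alpha^{(n-1)^2}\le D^*$, so Theorem 2(iii) applies. □

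The convergence of that algorithm is not affected, but on these instances it reaches the optimum only in the limit.

## 6 Conclusions

For an integer $\alpha\ge2$ and generic works, the tight graph determines the algebraic complexity of the optimal speeds. Series and parallel reductions account for every instance that is solvable by radicals, and each remaining piece has a full symmetric Galois group. Theorem 1 assumes nothing about the origin of the linear constraints, so it also applies to the same objective under other packing constraints, such as weighted $\alpha$-fair allocation in networks.

Two cases remain open. The first is a rational non-integer exponent such as $\alpha=5/2$, for which the equations also ramify along $q_e=0$. The second is the logarithmic case $\alpha=1$, in which the last inequality in the proof of Proposition 3 gives no information.
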